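\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\unit}[1]{\mathbf{1}^{#1}}
\newcommand{\Lnat}{{L$^{\natural}$}}
\newcommand{\Mnat}{{M$^{\natural}$}}
\newcommand{\BSm}{{BS$^{-}$}}
\newcommand{\BSp}{{BS$^{+}$}}
\newcommand{\HF}[1]{{\rm (H$_{#1}$)}}

\begin{document}

\title{Symmetric Classes of Lattice Sets\\ with Hole-free Minkowski Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shapley--Folkman-type theorems of Murota and Tamura bound the size of the holes in a Minkowski sum of discrete convex sets. This paper asks when there are no holes at all. We consider classes of lattice sets with polyhedral convex hulls, and require a class to contain $\{0\}$ and to be closed under direct products and permutations of coordinates. Exactly three such classes are maximal with the property that the sum of any two members is hole-free: the \Lnat-convex sets and two classes of BS-convex sets. For three or more summands there is a single maximal class. It is closed under Minkowski summation, properly contains the \Mnat-convex sets, and does not come from a unimodular system of edge directions. For each of the three classes we also find the best dimension-free bound on the $\ell_\infty$-distance from a hole to the sum.
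\end{abstract}

\noindent
{\bf Keywords}: discrete convex analysis, integrally convex set, jump system, Minkowski sum, Shapley--Folkman theorem

\tableofcontents

\section{Introduction}
\label{SCintro}

A Minkowski sum of lattice sets can miss integer points of its convex hull even when no summand does. Such points obstruct discrete separation theorems in optimization (Murota \cite{Mbook}) and the existence of equilibria with indivisible goods (Danilov--Koshevoy--Murota \cite{DKM01}, Baldwin--Klemperer \cite{BK19}). Whether they occur is a basic test for a notion of discrete convexity.

We write $S+T=\{x+y \mid x\in S,\ y\in T\}$ for the Minkowski sum and $\overline{S}$ for the convex hull. A {\em hole} of $S\subseteq\ZZ^n$ is an integer point of $\overline{S}\setminus S$, and $S$ is {\em hole-free} if it has none. Murota and Tamura \cite{MTsf} proved the following discrete counterparts of the Shapley--Folkman theorem. The classes involved are defined in Section~\ref{SCprelim}.

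\begin{theorem}[Murota--Tamura] \label{THmt}
Let $n\ge2$, $S_1,\ldots,S_m\subseteq\ZZ^n$, $W=S_1+\cdots+S_m$, and $x\in\overline{W}$. The $\ell_\infty$-distance from $x$ to $W$ is at most

\noindent
{\rm (1)} $(1-1/n)\min(n,m)$, if the summands are integrally convex;

\noindent
{\rm (2)} $1-1/n$, if the summands are \Mnat-convex;

\noindent
{\rm (3)} $\min(n,\lceil m/2\rceil)-1$, if the summands are \Lnat-convex and $x\in\ZZ^n$.
\end{theorem}

In particular, the identity
\begin{equation} \label{nohole}
S_1+S_2=\overline{S_1+S_2}\cap\ZZ^n
\end{equation}
holds for \Mnat-convex sets and for \Lnat-convex sets, and in the first case it extends to any number of summands. It is suggested in \cite{MTsf} that \eqref{nohole} expresses something essential about a class of discrete convex sets. This raises the question of which classes satisfy it. The standard source of examples is the following theorem of Danilov and Koshevoy \cite{DK04}, quoted in the form of \cite[Theorem 3.1]{MTnote}.

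\begin{theorem}[Danilov--Koshevoy] \label{THdk}
Let $A$ be a unimodular matrix with $n$ rows and rank $n$. Consider the integer polyhedra each of whose faces has an affine hull that is a translate of a subspace spanned by columns of $A$. Their sets of integer points form a class that is closed under Minkowski summation.
\end{theorem}

A converse is proved in \cite{DK04} under further assumptions, one of which is that the class contains the faces of its members. That assumption turns \eqref{nohole} into a condition on sublattices. The identity itself does not require it.

This paper answers the question for all classes that contain $\{0\}$, are closed under direct products and permutations of coordinates, and consist of sets with polyhedral convex hulls. We assume neither closedness under taking faces nor any form of discrete convexity. There are exactly three maximal classes satisfying \eqref{nohole} (Theorem~\ref{THtwo}), and exactly one for three or more summands (Theorem~\ref{THthree}). The \Mnat-convex sets turn out not to be maximal. They lie in a larger class that is closed under Minkowski summation, obeys the bound of Theorem~\ref{THmt}(2), and is not covered by Theorem~\ref{THdk}.

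Two of the three classes consist of jump systems. Their members in $\{0,1\}^n$ were introduced for algorithmic purposes by Feder and Ford \cite{FF06}; see Remark~\ref{RMcompare}. Section~\ref{SCprelim} collects the background. Section~\ref{SCresult} states the results, which include a min-max formula and sharp Shapley--Folkman-type bounds, and Section~\ref{SCproof} proves them.

\section{Preliminaries from Discrete Convex Analysis}
\label{SCprelim}

\subsection{Discrete convex sets}

The sets of the kinds defined here are nonempty subsets of $\ZZ^n$. Rounding of vectors is componentwise, a {\em box} is a set $[a,b]\subseteq\RR^n$ with $a,b\in\ZZ^n$, and $\unit{i}$ is the $i$th unit vector. A {\em step} is a vector $s=\pm\unit{i}$, and its sign is $\sigma(s)=\pm1$. It is a step {\em from $x$ toward $y$} if $\|x+s-y\|_1<\|x-y\|_1$.

A set $S$ is {\em integrally convex} if each $x\in\overline{S}$ lies in the convex hull of $S\cap[\lfloor x\rfloor,\lceil x\rceil]$. Such a set is hole-free. It is {\em \Lnat-convex} if it contains $\lfloor (x+y)/2\rfloor$ and $\lceil (x+y)/2\rceil$ for all $x,y\in S$. It is {\em \Mnat-convex} if, for all $x,y\in S$ and each step $s$ from $x$ toward $y$, either $x+s,\,y-s\in S$, or $x+s+t,\,y-s-t\in S$ for some step $t$ from $x$ toward $y$ with $\sigma(t)=-\sigma(s)$. \Lnat-convex and \Mnat-convex sets are integrally convex and have polyhedral convex hulls \cite{Mbook}.

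A set $S$ is a {\em jump system} \cite{BC95} if, for all $x,y\in S$ and each step $s$ from $x$ toward $y$, either $x+s\in S$, or $x+s+t\in S$ for some step $t$ from $x+s$ toward $y$. It is {\em BS-convex} \cite{Fuj14} if it is the set of integer points of an integral bisubmodular polyhedron. A BS-convex set is thus hole-free, and its convex hull is described by inequalities with coefficient vectors in $\{0,\pm1\}^n$. Apart from this we use only the following characterization.

\begin{theorem}[{Iwamasa \cite[Theorem 3]{Iwa23}}] \label{THiwa}
A nonempty set $S\subseteq\ZZ^n$ is BS-convex if and only if it has the following property.
\begin{quote}
{\rm (EXC)} For all $x,y\in S$ and each step $s$ from $x$ toward $y$, either $x+s\in S$, or $x+s+t\in S$ for some step $t\ne s$ from $x$ toward $y$.
\end{quote}
\end{theorem}

A {\em slice} of $S$ is a nonempty set obtained by fixing the values of a proper, possibly empty, subset of the coordinates and then deleting those coordinates. Slices of jump systems are jump systems, and slices of hole-free sets are hole-free.

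\subsection{Minkowski sums}

We need two known results on sums.

\begin{theorem} \label{THknown}
{\rm (1)} The sum of two \Lnat-convex sets is integrally convex {\rm \cite[Theorem 8.42]{Mbook}}.

\noindent
{\rm (2)} The sum of two finite jump systems is a jump system {\rm \cite{BC95}}.
\end{theorem}

Two standard examples of holes, both discussed in \cite{MTsf}, guide the classification. All their summands are BS-convex.

\begin{example} \label{EXtwo}
The point $(1,1)$ is a hole of $\{(0,0),(1,1)\}+\{(1,0),(0,1)\}$.
\end{example}

\begin{example} \label{EXthree}
The point $(1,1,1)$ is a hole of
$\{\mathbf{0},(1,1,0)\}+\{\mathbf{0},(0,1,1)\}+\{\mathbf{0},(1,0,1)\}$.
\end{example}

\section{Results}
\label{SCresult}

A pair of steps $(s,t)$ with $s+t\ne\mathbf{0}$ is a {\em leap} of $S$ if, for some $x$,
\begin{equation} \label{leap}
x,\ x+s+t\in S, \qquad x+s,\ x+t\notin S .
\end{equation}
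The {\em sign} of the leap is $\sigma(s)\sigma(t)$. A leap with $s=t$ is a {\em gap}. By Theorem~\ref{THiwa}, the BS-convex sets are the jump systems without gaps.

We call a BS-convex set {\em \BSm-convex} if all its leaps are negative, and {\em \BSp-convex} if all its leaps are positive. The first summand in Example~\ref{EXtwo} is \BSp-convex and the second is \BSm-convex. It is immediate from the definitions that every \Mnat-convex set is \BSm-convex.

Let $\cC$ be a collection of nonempty subsets of the lattices $\ZZ^n$ $(n=1,2,\ldots)$, each having a polyhedron as its convex hull. Finite sets always qualify. We call $\cC$ a {\em symmetric class} if
\begin{quote}
(C1) the subset $\{0\}$ of $\ZZ$ belongs to $\cC$;\\
(C2) $S,T\in\cC$ implies $S\times T\in\cC$;\\
(C3) $\cC$ is closed under permutations of coordinates.
\end{quote}
The \Mnat-, \Lnat-, \BSm-, and \BSp-convex sets form four symmetric classes. For the last two, note that a leap of a product is a leap of one factor. We study the property
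\begin{quote}
\HF{m} for every $n$, the sum of any $m$ members of $\cC$ in $\ZZ^n$ is hole-free.
\end{quote}
Repeated summands are allowed. Since $\{\mathbf{0}\}$ can be a summand, \HF{m+1} implies \HF{m}.

\begin{theorem} \label{THtwo}
A symmetric class satisfies \HF{2} if and only if its members are all \BSm-convex, all \BSp-convex, or all \Lnat-convex.
\end{theorem}

\begin{theorem} \label{THthree}
The following are equivalent for a symmetric class $\cC$.

\noindent
{\rm (a)} $\cC$ satisfies \HF{3}.

\noindent
{\rm (b)} $\cC$ satisfies \HF{m} for all $m$.

\noindent
{\rm (c)} If $n\ge2$, $W\subseteq\ZZ^n$ is a sum of members of $\cC$, and $x\in\overline{W}$, then $\|x-z\|_\infty\le1-1/n$ for some $z\in W$.

\noindent
{\rm (d)} All members of $\cC$ are \BSm-convex.
\end{theorem}

Theorem~\ref{THthree} has a form that does not mention classes. A {\em copy} of $S\subseteq\ZZ^n$ is a subset of $\ZZ^N$, for some $N\ge n$, obtained by appending zero coordinates and permuting the coordinates.

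\begin{corollary} \label{COcopy}
A nonempty set $S\subseteq\ZZ^n$ with polyhedral convex hull is \BSm-convex if and only if every Minkowski sum of copies of $S$ is hole-free.
\end{corollary}
\begin{proof}
The smallest symmetric class containing $S$ contains all copies of $S$. Each of its members is $\{\mathbf{0}\}$ or a sum of copies on disjoint sets of coordinates. Apply the equivalence of (b) and (d) to this class.
\end{proof}

\begin{example} \label{EXball}
Let $P\subseteq\ZZ^n_{\ge0}$ be the set of integer points of an integral polymatroid, and let $S=\{x\in\ZZ^n \mid |x|\in P\}$, where $|x|=(|x_1|,\ldots,|x_n|)$. Suppose that $x,y\in S$, that $s=\pm\unit{i}$ is a step from $x$ toward $y$, and that $x+s\notin S$. Then $s$ increases $|x_i|$, and $|y_i|>|x_i|$. The exchange property of $P$ gives $j$ with $|x_j|>|y_j|$ and $|x|+\unit{i}-\unit{j}\in P$. The step $t$ that decreases $|x_j|$ goes toward $y$, and both $x+t$ and $x+s+t$ lie in $S$. Hence $S$ is BS-convex and has no leap.

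This applies to the balls $B_r=\{x\in\ZZ^n \mid \|x\|_1\le r\}$, $r=0,1,\ldots$. For $n=2$ the convex hull of $D=B_1$ has edge directions $(1,1)$ and $(1,-1)$, whose determinant is $-2$. So $D$ is \BSm-convex but belongs to none of the classes in Theorem~\ref{THdk}. It is neither \Mnat-convex nor \Lnat-convex.
\end{example}

The three classes in Theorem~\ref{THtwo} are incomparable. Indeed, each of the sets
\[
\{(1,0),(0,1)\},\qquad \{(0,0),(1,1)\}\times D,\qquad \{(0,0,0),(1,1,1)\}
\]
lies in just one of them, in the order listed in the theorem. Sufficiency in the two BS-convex cases comes from the next result.

\begin{theorem} \label{THsum}
Let $S,T\subseteq\ZZ^n$ be BS-convex sets.

\noindent
{\rm (1)} If no leap of $S$ has the opposite sign to a leap of $T$, then $S+T$ is BS-convex.

\noindent
{\rm (2)} If $S$ and $T$ are \BSm-convex, then so is $S+T$.
\end{theorem}

In (1), one of the sets may be an arbitrary BS-convex set when the other has no leap.

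\begin{corollary} \label{COminmax}
For $S$ and $T$ as in Theorem~{\rm \ref{THsum}(1)},
\[
\min_{x\in S,\ y\in T}\|x-y\|_1
=\max_{p\in\{0,\pm1\}^n}\Bigl(\,\inf_{y\in T}\langle p,y\rangle-\sup_{x\in S}\langle p,x\rangle\Bigr).
\]
\end{corollary}
\begin{proof}
Negating a set preserves the signs of its leaps, and $B_r$ has no leap. Two applications of Theorem~\ref{THsum}(1) show that $S+(-T)+B_r$ is BS-convex. It therefore contains $\mathbf{0}$ if and only if
$\sup_{x\in S}\langle p,x\rangle-\inf_{y\in T}\langle p,y\rangle+r\ge0$
for all nonzero $p\in\{0,\pm1\}^n$. Take the least integer $r\ge0$ for which this holds.
\end{proof}

For \Mnat-convex sets this is a form of the intersection theorem for matroids and generalized polymatroids \cite{Edm70,Fuj05}. In the present generality it holds although $\overline{S}\cap\overline{T}$ need not be an integer polyhedron. For $S=D$ and $T=D+\unit{1}$, the point $(1/2,1/2)$ is a vertex of the intersection.

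We now return to the size of holes. Let $h_{\cC}(m)$ be the supremum of the $\ell_\infty$-distance from $x$ to $W$, taken over all $n$, all sums $W\subseteq\ZZ^n$ of $m$ members of $\cC$, and all $x\in\overline{W}\cap\ZZ^n$.

\begin{theorem} \label{THdist}
For the three classes of Theorem~{\rm \ref{THtwo}}, the value of $h_{\cC}(m)$ is as follows.
\[
\begin{array}{l|cc}
 & m\le2 & m\ge3 \\ \hline
\mbox{\rm \BSm-convex sets} & 0 & 0\\
\mbox{\rm \BSp-convex sets} & 0 & 1\\
\mbox{\rm \Lnat-convex sets} & 0 & \lceil m/2\rceil-1
\end{array}
\]
\end{theorem}

The upper bound in the last row is Theorem~\ref{THmt}(3), which is thus attained for each $m$ in sufficiently high dimension.

\begin{remark} \label{RMaxiom}
Theorem~\ref{THtwo} fails if any one of (C1)--(C3) is omitted. Without (C1), take the powers of $\{0,1,3,4\}$. Without (C2), take $\{0\}$ together with the subsets $\{\mathbf{0},(1,1,1)\}$ and $\{\unit{i},\unit{j}\}$ of $\ZZ^3$. Without (C3), take all products of factors $\{0\}$ and $\{(0,0),(1,2)\}$. In the last case the sums are hole-free because the vectors $\unit{i}+2\cdot\unit{i+1}$ are part of a basis of $\ZZ^n$.
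\end{remark}

\begin{remark} \label{RMcompare}
The results relate to earlier work as follows.
\begin{itemize}
\item
In \cite[Remark 3.1]{MTnote} it is inferred from \cite{DK04} that the \Mnat-convex sets have no proper superclass of discrete convex sets that is closed under Minkowski summation. That statement depends on the additional assumptions of \cite{DK04}. The \BSm-convex sets form a proper superclass satisfying the conditions DC1 and DC2 of \cite{MTnote}, that is, they are hole-free, their convex hulls are integer polyhedra, and they are closed under summation. They are not closed under taking faces, since $D$ has the face $\{(0,-1),(1,0)\}$.

\item
The \BSm-convex and \BSp-convex subsets of $\{0,1\}^n$ are the delta-matroids ``without equality'' and ``without inequality'' of Feder and Ford \cite{FF06}. They gave polynomial-time oracle algorithms for intersection and parity problems in the three cases allowed by Theorem~\ref{THsum}(1), and derived complexity dichotomies for Boolean constraint satisfaction. For $\{0,1\}$-sets, these conditions are therefore due to them. What is added here is hole-freeness of the sums, for general lattice sets, and the classification. Lemma~\ref{LMlong} is a geometric relative of Feder's result \cite{Fed01} that a Boolean relation which is not a delta-matroid can be used, together with constants, to simulate unrestricted fanout.

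\item
Theorem~\ref{THknown}(2) alone says nothing about the absence of holes, as Example~\ref{EXtwo} shows. Lov\'asz \cite{Lov97} studied when a jump system meets a box. The upper bound in the second row of Theorem~\ref{THdist} belongs to that theory, and we claim no novelty for it.
\end{itemize}
\end{remark}

\section{Proofs}
\label{SCproof}

\subsection{Proof of Theorem~\ref{THsum}}

We may assume that $S$ and $T$ are finite. Indeed, intersecting with a large box preserves (EXC) and creates no leap, and $S+T$ is an increasing union of sums of such truncations. An increasing union inherits (EXC), and each of its leaps is a leap of one of the terms.

We shall eliminate coordinates two at a time. For $R\subseteq\ZZ^N$ with $N\ge3$, $\eta\in\{1,-1\}$, and $k\in\ZZ$, put
\[
R'=\{y\in\ZZ^{N-2} \mid (x_1,x_2,y)\in R \mbox{ for some } x_1,x_2 \mbox{ with } x_1-\eta x_2=k\}.
\]
If $R'$ is nonempty, we call it an {\em $\eta$-contraction} of $R$. Any two coordinates may take the place of the first two.

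\begin{lemma} \label{LMcontract}
Let $R'$ be an $\eta$-contraction of a finite BS-convex set $R$. Then $R'$ is a jump system. Suppose that $(s,t)$ is a leap of $R'$ but not of $R$. Then there are steps $p,q$, one in each of the two eliminated coordinates, such that $\sigma(p)\sigma(q)=\eta$ and both $(s,p)$ and $(q,t)$ are leaps of $R$. If $s=t$, then $(-p,q)$ is also a leap of $R$.
\end{lemma}
\begin{proof}
The set $\{j(\eta\unit{1}+\unit{2}) \mid j\in\ZZ,\ |j|\le K\}$ is a jump system. For large $K$, the set $R'$ is the slice at $(x_1,x_2)=(k,0)$ of its sum with $R$. So $R'$ is a jump system by Theorem~\ref{THknown}(2).

Let $y,\,y+s+t\in R'$ and $y+s,\,y+t\notin R'$. Among the points of $R$ with $x_1-\eta x_2=k$, choose $a$ over $y$ and $b$ over $y+s+t$ with $\|b-a\|_1$ minimum. Then
\[
b-a=r(p+q)+s+t
\]
for an integer $r\ge0$ and steps $p,q$ in the two eliminated coordinates with $\sigma(p)\sigma(q)=\eta$. Since $y+s,\,y+t\notin R'$, we have
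\begin{equation} \label{excl1}
a+j(p+q)+s\notin R,\quad a+j(p+q)+t\notin R \qquad (j\in\ZZ).
\end{equation}
As $(s,t)$ is not a leap of $R$, it follows that $r\ge1$. The choice of $a$ and $b$ gives
\begin{equation} \label{excl2}
a+s+t\notin R,\qquad a+j(p+q)\notin R \quad (1\le j\le r).
\end{equation}

We claim that $a+p\notin R$. Otherwise take the largest $j\in\{0,\ldots,r-1\}$ for which $w=a+j(p+q)+p$ lies in $R$. Apply (EXC) to the step $q$ from $w$ toward $b$. Either one of $w+q$, $w+q+s$, $w+q+t$ lies in $R$, or $j+1\le r-1$ and $w+q+p\in R$. The first alternative contradicts \eqref{excl1} or \eqref{excl2}, and the second contradicts the choice of $j$. This proves the claim. By symmetry, $a+q\notin R$.

Thus $R$ contains none of
\[
a+p,\quad a+q,\quad a+s,\quad a+t,\quad a+p+q,\quad a+s+t.
\]
Join $f\in\{p,q\}$ to $g\in\{s,t\}$ when $a+f+g\in R$. Every joined pair is a leap of $R$. By (EXC) for $a$ and $b$, this bipartite graph has no isolated vertex. If $s\ne t$, it has two vertices on each side and hence a perfect matching. If $s=t$, both $p$ and $q$ are joined to $s$. After interchanging the names $p$ and $q$ if necessary, we obtain the leaps $(s,p)$ and $(q,t)$.

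Finally, let $s=t$ and $x=a+s+p$. Then $x$ and $x-p+q$ lie in $R$, whereas $x-p$ and $x+q$ do not, by \eqref{excl1}. So $(-p,q)$ is a leap.
\end{proof}

The lemma has the following consequence.
\begin{quote}
$(*)$ If $R$ is finite and BS-convex, and all its leaps have sign $\eta$, then every $\eta$-contraction of $R$ has the same properties.
\end{quote}
Indeed, a gap of $R'$ would give a leap $(-p,q)$ of $R$ of sign $-\eta$. Hence $R'$ is BS-convex. A new leap $(s,t)$ has sign
$\sigma(s)\sigma(p)\cdot\sigma(p)\sigma(q)\cdot\sigma(q)\sigma(t)=\eta^3=\eta$.

To prove part (2) of the theorem, let $Y$ be the set of all $(x',y',z)\in(\ZZ^n)^3$ in a large box with $x'+y'+z=\mathbf{0}$. This set is \Mnat-convex, so $S\times T\times Y$ is \BSm-convex. Write its points as $(x,y,x',y',z)$. The $2n$ contractions with the equations $x_i+x'_i=0$ and $y_i+y'_i=0$ produce $S+T$. By $(*)$ with $\eta=-1$, this set is \BSm-convex.

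For part (1) it suffices, by Theorem~\ref{THknown}(2), to exclude a gap of $S+T$, say in the last coordinate. Fix $w\in S+T$ and put
\[
Z=\{(x_n,y_n) \mid x\in S,\ y\in T,\ x_i+y_i=w_i \ (i<n)\}.
\]
This set arises from $S\times T$ by $n-1$ contractions with $\eta=-1$. We show that it is \BSm-convex. Up to interchanging $S$ and $T$, there are three cases.

Case A: $S$ and $T$ are \BSm-convex. Then $(*)$ applies directly.

Case B: $S$ and $T$ are \BSp-convex. The set $\{(z_1,-z_2)\mid z\in Z\}$ arises from the \BSp-convex set $S\times(-T)$ by contractions with $\eta=1$. It is \BSp-convex by $(*)$. Reflecting one of its two coordinates reverses the signs of all leaps.

Case C: $T$ has no leap. Then no leap of $S\times T$ involves a coordinate of $T$. Each contraction eliminates a coordinate of $T$, so by Lemma~\ref{LMcontract} and induction it creates no new leap, and in particular no gap. Hence $Z$ is BS-convex and has no leap.

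In a \BSm-convex subset of $\ZZ^2$, (EXC) allows us to move from any point toward any other by a step or by $\pm(1,-1)$ without leaving the set. Therefore $\{z_1+z_2\mid z\in Z\}$ consists of consecutive integers. This excludes a gap on the line through $w$ and proves Theorem~\ref{THsum}.

\subsection{Proofs of Theorems \ref{THtwo} and \ref{THthree}}
\label{SCmain}

The ``if'' part of Theorem~\ref{THtwo} follows from Theorems \ref{THknown}(1) and \ref{THsum}(1). For the converse statements, fix $m\ge2$ and a symmetric class $\cC$ satisfying \HF{m}. Let $\cC'\supseteq\cC$ consist of all slices of its members. An {\em edge} of a polyhedron means a one-dimensional face. It may be unbounded, and it may be the whole polyhedron.

\begin{lemma} \label{LMslice}
$\cC'$ is a symmetric class satisfying \HF{m}, and every $S\in\cC'$ has the following properties.

\noindent
{\rm (1)} Each edge of $\overline{S}$ is parallel to a vector with entries in $\{0,\pm1\}$.

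\noindent
{\rm (2)} For each box $B$ we have $\overline{S}\cap B=\overline{S\cap B}$. In particular, $S$ is integrally convex.

\noindent
{\rm (3)} The direction of each edge of $\overline{S}\cap B$ is, up to zero entries, the direction of an edge of the convex hull of a slice of $S$.
\end{lemma}
\begin{proof}
See Section~\ref{SCslice}.
\end{proof}

The edges of the summands cannot be selected independently, because a face of a sum is determined by one linear function common to all summands. We therefore record a normal vector with each edge. Call $(u,c)\in\{\pm1\}^k\times\RR^k$ an {\em edge pair of length $k$} if, for some $S\in\cC'$ in $\ZZ^k$, the maximizers of $\langle c,\cdot\rangle$ on $\overline{S}$ form an edge parallel to $u$.

Every edge of the convex hull of a member of $\cC'$ yields an edge pair, by fixing the coordinates that are constant on it. Edge pairs are preserved by permuting coordinates, by negating $u$, and by multiplying $c$ by a positive number. Moreover, $c$ is orthogonal to $u$, and it may be replaced by any sufficiently close vector orthogonal to $u$. This is because $c$ ranges over the relative interior of the normal cone of the edge, and this cone spans $u^\perp$. For $k\ge2$ we can therefore choose $c$ without zero entries.

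\begin{lemma} \label{LMparity}
Let $w^1,\ldots,w^r\in\{0,\pm1\}^N$ and $\gamma\in\RR^N$ satisfy the following conditions.

\noindent
{\rm (i)} For each $l$, the restriction of $(w^l,\gamma)$ to the support of $w^l$ is an edge pair.

\noindent
{\rm (ii)} The list $w^1,\ldots,w^r$ splits into at most $m$ groups, each with pairwise disjoint supports.

\noindent
{\rm (iii)} Each coordinate lies in exactly two of the $r$ supports.

\noindent
Then $\sum_l\delta_l w^l=\mathbf{0}$ for some numbers $\delta_1,\ldots,\delta_r$, none of which is zero.
\end{lemma}
\begin{proof}
For each group, place the sets given by (i) on the corresponding supports, and take their product with $\{0\}$ in the remaining coordinates. The sum $W$ of these members of $\cC'$ is hole-free. Hence so is the set $W_\gamma$ of maximizers of $\langle\gamma,\cdot\rangle$ in $W$. By (i) and the hole-freeness of the factors,
\[
W_\gamma=\Bigl\{a+\sum_l j_l w^l \Bigm| j_l\in J_l\Bigr\}
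\]
for some $a\in\ZZ^N$ and sets $J_l$ with $\{0,1\}\subseteq J_l\subseteq\ZZ$. By (iii), the point $a+\frac12\sum_l w^l$ of $\overline{W_\gamma}$ is integral. It therefore equals $a+\sum_l j_lw^l$ for some integers $j_l$. Take $\delta_l=j_l-\frac12$.
\end{proof}

\begin{lemma} \label{LMlong}
If there is an edge pair of length at least three, then $m=2$, and every edge pair $(v,d)$ has $v=\pm(1,\ldots,1)$.
\end{lemma}
\begin{proof}
See Section~\ref{SClong}.
\end{proof}

We now distinguish two cases.

\medskip
Case 1: There is an edge pair of length at least three. Then $m=2$, and we show that every $S\in\cC$ is \Lnat-convex. Let $z$ be the midpoint of two points of $S$, and put $P=\overline{S}\cap[\lfloor z\rfloor,\lceil z\rceil]$. By Lemmas \ref{LMslice} and \ref{LMlong}, the vertices of $P$ lie in $S$, and every edge direction of $P$ is a nonnegative or a nonpositive vector. At a vertex $a$ maximizing the sum of the coordinates, all edges leave in nonpositive directions. Hence $a\ge z$, which forces $a=\lceil z\rceil$. Minimizing instead gives $\lfloor z\rfloor\in S$.

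\medskip
Case 2: All edge pairs have length at most two. Let $S\in\cC$ and $x,y\in S$, and let $B$ be the smallest box containing $x$ and $y$. Then $x$ is a vertex of $P=\overline{S}\cap B$. So $y-x$ is a nonnegative combination of the primitive integer vectors $u$ along the edges of $P$ leaving $x$. By Lemma~\ref{LMslice}, each such $u$ satisfies $x+u\in S\cap B$, and it is a step or a sum of two distinct steps from $x$ toward $y$. Every step from $x$ toward $y$ must occur in some $u$. This is (EXC), so $S$ is BS-convex.

Suppose that $(s,t)$ is a leap of $S$ at a point $x$, as in \eqref{leap}. Let $T$ be the slice through $x$ in the two coordinates of $s$ and $t$. By Lemma~\ref{LMslice}(2), $\overline{T}$ meets a unit square exactly in a diagonal. A convex set with this property is one-dimensional. Thus a positive leap yields the edge pair $((1,1),\mathbf{0})$, and a negative leap yields $((1,-1),\mathbf{0})$.

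If leaps of both signs occur in $\cC$, then the vectors $(1,1)$ and $(1,-1)$, with $\gamma=\mathbf{0}$, contradict Lemma~\ref{LMparity}. So the members of $\cC$ are all \BSm-convex or all \BSp-convex. If $m\ge3$ and a positive leap occurs, then the linearly independent vectors $(1,1,0)$, $(0,1,1)$, $(1,0,1)$, again with $\gamma=\mathbf{0}$, contradict Lemma~\ref{LMparity}. So for $m\ge3$ all members are \BSm-convex.

\medskip
This proves Theorem~\ref{THtwo} and the implication (a)$\Rightarrow$(d) of Theorem~\ref{THthree}. Assume (d). A sum $W$ of members is \BSm-convex by Theorem~\ref{THsum}(2). It is integrally convex by Lemma~\ref{LMslice}(2), applied to the class of all \BSm-convex sets. Theorem~\ref{THmt}(1) for the single summand $W$ now gives (c). Applied to integer points, (c) gives (b), where the case $n=1$ is handled by appending a zero coordinate. Finally, (b) contains (a).

\subsection{Proof of Lemma~\ref{LMslice}}
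\label{SCslice}

Conditions (C1)--(C3) clearly pass to $\cC'$. Let $T_1,\ldots,T_m\subseteq\ZZ^n$ be slices of $S_1,\ldots,S_m\in\cC$. Place copies of the $S_l$ in a common lattice, so that their $n$ free coordinates coincide and their sets of fixed coordinates are pairwise disjoint. Then $T_1+\cdots+T_m$ is a slice of the sum of these copies, and so it is hole-free. Thus $\cC'$ satisfies \HF{m}, and hence \HF{1} and \HF{2}. We have yet to show that its members have polyhedral convex hulls.

\medskip
Claim: If $S\in\cC'$ and $\overline{S}$ is a polyhedron, then $\overline{S}\cap H=\overline{S\cap H}$ for every hyperplane $H=\{x\mid x_i=k\}$ with $k\in\ZZ$.

\medskip
To prove the claim, we may assume that $i=1$ and $\overline{S}\cap H\ne\emptyset$. Each face of $\overline{S}$ is the convex hull of the points of $S$ in it, so $\overline{S}$ is a rational polyhedron. Since $S$ is hole-free, it suffices to find an integer point in each minimal face $G$ of $\overline{S}\cap H$. A minimal face is the solution set of the constraints that are tight on it. Hence $G=L\cap H$, where $L$ is the affine hull of a face $F$ of $\overline{S}$. Put $Q=S\cap F$, and let $F$ be the set of maximizers of $\langle c,\cdot\rangle$ on $\overline{S}$.

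If $x_1$ is constant on $Q$, then $Q\subseteq G$ and we are done. Otherwise take $a,b\in Q$ with $a_1<b_1$. The first coordinates of the integer points of $L$ form a set $a_1+g\ZZ$ with $g\ge1$, and it is enough to show that $g=1$.

Let $\tau$ be the permutation of the coordinates of $\ZZ^n\times\ZZ^n$ that interchanges the first coordinates of the two factors. The set $(S\times S)+\tau(S\times S)$ is hole-free. As $(c,c)$ is fixed by $\tau$, its maximizers in this set form the hole-free set
\[
V=(Q\times Q)+\tau(Q\times Q).
\]
With $v=(b-a)/(b_1-a_1)$, the points $a+v$ and $b-v$ lie in $\overline{Q}$. Therefore $\overline{V}$ contains the integer point
\[
(a+v,\,a)+\tau(b-v,\,b)=(a+b+\unit{1},\ a+b-\unit{1}).
\]
This point belongs to $V$. Its first coordinate is congruent to $2a_1+1$ modulo $g$, while the first coordinate of every point of $V$ is congruent to $2a_1$. So $g=1$, and the claim is proved.

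\medskip
We apply the claim to one coordinate after another, starting from a member of $\cC$. This shows that every $S\in\cC'$ has a polyhedral convex hull, and that
\begin{equation} \label{section}
\overline{S}\cap\{x\mid x_I=a\}=\overline{S\cap\{x\mid x_I=a\}}
\end{equation}
for every set $I$ of coordinates and every $a\in\ZZ^I$.

For (1), let $u$ be a primitive integer vector along an edge of $\overline{S}$. The edge contains two points $a$ and $a+u$ of $S$. If $u_i\ne0$, then $a+u/|u_i|$ is a vertex of the section of $\overline{S}$ by one of the hyperplanes $x_i=a_i\pm1$. By \eqref{section} it is integral, so $|u_i|=1$.

For (2) and (3), let $y$ lie in the relative interior of a face $G$ of $\overline{S}\cap B$. Let $I$ be the set of coordinates in which $y$ attains a bound of $B$. The other bounds are inactive near $y$. Hence, near $y$, the face $G$ coincides with a face of $\overline{S}\cap\{x\mid x_I=y_I\}$. By \eqref{section}, if $G$ is a vertex then $y\in S$, and if $G$ is an edge then it is part of an edge of the convex hull of a slice. This completes the proof.

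\subsection{Proof of Lemma~\ref{LMlong}}
\label{SClong}

Let $(u,c)$ be an edge pair of length $k\ge3$, with no zero entry in $c$.

Suppose first that $m\ge3$. On the vertex set $\{1,\ldots,6\}$ take the perfect matchings
\[
M_1=\{12,34,56\},\qquad M_2=\{23,45,61\},\qquad M_3=\cdots=M_k=\{13,25,46\}.
\]
Use the pairs $(i,e)$ with $1\le i\le k$ and $e\in M_i$ as coordinates. Put $\gamma_{(i,e)}=c_i$. For each vertex $l$, let $w^l_{(i,e)}=u_i$ if $l\in e$, and $w^l_{(i,e)}=0$ otherwise. Lemma~\ref{LMparity} applies with the groups $\{1,5\}$, $\{2,4\}$, $\{3,6\}$. The resulting relation gives $\delta_1+\delta_2=\delta_2+\delta_3=\delta_1+\delta_3=0$. Hence $\delta_1=0$, a contradiction. Thus $m=2$.

Next suppose that $(v,d)$ is an edge pair in which $v$ has entries of both signs. We may assume that $d$ has no zero entry. If $u$ itself has entries of both signs, we take $(v,d)=(u,c)$. There are two coordinates in which $v$ has opposite signs and $d$ has the same sign. Otherwise all the products $v_jd_j$ would have one sign, contrary to $\langle v,d\rangle=0$. So we may assume
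\[
v_1=1,\qquad v_2=-1,\qquad d_2/d_1>0 .
\]
Some entry of $c$ has the sign of $d_1$. This is clear if $(v,d)=(u,c)$. In the other case $u=\pm(1,\ldots,1)$, so $c$ has entries of both signs. After permuting the coordinates of $(u,c)$ and rescaling $c$, we may assume $c_1=d_1$.

The idea is to link the first two coordinates of $v$ by a chain of copies of $u$, along which the normal vector changes gradually from the value $d_1$ to the value $d_2$. Let $K$ be a large integer and $\theta=(d_2/d_1)^{1/K}$. Define $c'$ by
\[
c'_1=\theta c_1,\qquad c'_3=c_3-(\theta-1)c_1u_1u_3,\qquad c'_i=c_i\quad(i\ne1,3).
\]
Then $c'$ is orthogonal to $u$ and close to $c$, so $(u,c')$ is an edge pair.

Take disjoint blocks of coordinates numbered $0,1,\ldots,2K$, and write $(l,i)$ for the $i$th coordinate of block $l$. Let $w^0$ be $v$ placed on block $0$, and let $w^l$ be $u$ placed on block $l$ for $l\ge1$. Define $\gamma$ to be
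\[
d \ \mbox{ on block } 0,\qquad
\theta^{j-1}c \ \mbox{ on block } 2j-1,\qquad
\theta^{j-1}c' \ \mbox{ on block } 2j
\qquad(1\le j\le K).
\]
Let $\tau$ be the product of the disjoint transpositions
\begin{align*}
&(0,1)\leftrightarrow(1,1), && (2j-1,2)\leftrightarrow(2j,2)\quad(1\le j\le K),\\
&(0,2)\leftrightarrow(2K,1), && (2j,1)\leftrightarrow(2j+1,1)\quad(1\le j<K).
\end{align*}
The equations $c_1=d_1$, $c'_2=c_2$, $c'_1=\theta c_1$, and $\theta^Kd_1=d_2$ show that $\tau\gamma=\gamma$. Hence Lemma~\ref{LMparity} applies to the two groups $(w^l)_l$ and $(\tau w^l)_l$. It gives a relation
\[
\sum_{l=0}^{2K}\lambda_l w^l=\sum_{l=0}^{2K}\mu_l\,\tau w^l
\]
in which no coefficient vanishes.

For $l\ge1$ the coordinate $(l,3)$ is fixed by $\tau$, which gives $\lambda_l=\mu_l$. The transposition between blocks $l$ and $l+1$ gives $\lambda_l=\mu_{l+1}$ for $1\le l<2K$. Thus $\mu_1=\mu_{2K}$. The coordinates $(0,1)$ and $(0,2)$ now yield
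\[
\lambda_0=\mu_1u_1=\mu_{2K}u_1=-\lambda_0 .
\]
This contradicts $\lambda_0\ne0$ and proves the lemma.

\subsection{Proof of Theorem~\ref{THdist}}

The zeros in the table come from Theorems \ref{THtwo} and \ref{THthree}. Let $m\ge3$.

For \BSp-convex sets, Example~\ref{EXthree} gives the lower bound $1$. For the upper bound, let $W$ be a sum of BS-convex sets and $x\in\overline{W}\cap\ZZ^n$. By truncation we may assume that the summands are finite. Then $W^*=W+\{0,1\}^n$ is a jump system. For each $i$ we can write $W^*=W'+\{\mathbf{0},\unit{i}\}$ with a jump system $W'$. Suppose that $y,\,y+2\cdot\unit{i}\in W^*$ and $y+\unit{i}\notin W^*$. Then $W'$ contains $y-\unit{i}$ and $y+2\cdot\unit{i}$ but neither of the two integer points between them, which is impossible in a jump system. So $W^*$ has no gap and is hole-free. It follows that $x\in W^*$, and hence $x$ is within distance $1$ of $W$.

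For \Lnat-convex sets, the upper bound is Theorem~\ref{THmt}(3), the case $n=1$ being trivial. For the lower bound, index the coordinates by the vectors $k\in\{0,1,\ldots,m\}^m$ for which $k_1+\cdots+k_m$ is divisible by $m$. For $1\le l,t\le m$ define $z^{l,t}$ by
\[
z^{l,t}_k=1 \ \mbox{ if } k_l\ge t,\qquad z^{l,t}_k=0 \ \mbox{ otherwise}.
\]
The set $S_l=\{z^{l,1},\ldots,z^{l,m}\}$ is a chain of $\{0,1\}$-vectors, so it is \Lnat-convex. The average of $z^{l,1},\ldots,z^{l,m}$ has entries $k_l/m$. Therefore the integer point $x$ with $x_k=(k_1+\cdots+k_m)/m$ lies in the convex hull of $W=S_1+\cdots+S_m$.

Let $z=\sum_l z^{l,t_l}$ be any point of $W$, and put $\rho=(t_1+\cdots+t_m)/m\in[1,m]$. Since $0\le m(\lfloor\rho\rfloor-1)\le\sum_l(t_l-1)$, there is an index $k$ with $k_l\le t_l-1$ for all $l$ and $\sum_l k_l=m(\lfloor\rho\rfloor-1)$. Since $\sum_l t_l\le m\lceil\rho\rceil\le m^2$, there is an index $k'$ with $k'_l\ge t_l$ for all $l$ and $\sum_l k'_l=m\lceil\rho\rceil$. Then $z_k=0$ and $z_{k'}=m$, so
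\[
(x_k-z_k)+(z_{k'}-x_{k'})=\lfloor\rho\rfloor-1+m-\lceil\rho\rceil\ge m-2 .
\]
As $\|x-z\|_\infty$ is an integer, it is at least $\lceil m/2\rceil-1$. This proves Theorem~\ref{THdist}.

\begin{thebibliography}{99}

\bibitem{BK19}
Baldwin, E., Klemperer, P.:
Understanding preferences: ``demand types'', and the existence of equilibrium with indivisibilities.
Econometrica {\bf 87}, 867--932 (2019)

\bibitem{BC95}
Bouchet, A., Cunningham, W.H.:
Delta-matroids, jump systems, and bisubmodular polyhedra.
SIAM Journal on Discrete Mathematics {\bf 8}, 17--32 (1995)

\bibitem{DK04}
Danilov, V.I., Koshevoy, G.A.:
Discrete convexity and unimodularity, I.
Advances in Mathematics {\bf 189}, 301--324 (2004)

\bibitem{DKM01}
Danilov, V., Koshevoy, G., Murota, K.:
Discrete convexity and equilibria in economies with indivisible goods and money.
Mathematical Social Sciences {\bf 41}, 251--273 (2001)

\bibitem{Edm70}
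Edmonds, J.:
Submodular functions, matroids, and certain polyhedra.
In: Combinatorial Structures and Their Applications, pp.~69--87. Gordon and Breach, New York (1970)

\bibitem{Fed01}
Feder, T.:
Fanout limitations on constraint systems.
Theoretical Computer Science {\bf 255}, 281--293 (2001)

\bibitem{FF06}
Feder, T., Ford, D.:
Classification of bipartite Boolean constraint satisfaction through delta-matroid intersection.
SIAM Journal on Discrete Mathematics {\bf 20}, 372--394 (2006)

\bibitem{Fuj05}
Fujishige, S.:
Submodular Functions and Optimization, 2nd edn. Elsevier, Amsterdam (2005)

\bibitem{Fuj14}
Fujishige, S.:
Bisubmodular polyhedra, simplicial divisions, and discrete convexity.
Discrete Optimization {\bf 12}, 115--120 (2014)

\bibitem{Iwa23}
Iwamasa, Y.:
Characterizations of the set of integer points in an integral bisubmodular polyhedron.
arXiv:2303.06320 (2023)

\bibitem{Lov97}
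Lov\'asz, L.:
The membership problem in jump systems.
Journal of Combinatorial Theory, Series B {\bf 70}, 45--66 (1997)

\bibitem{Mbook}
Murota, K.:
Discrete Convex Analysis. SIAM, Philadelphia (2003)

\bibitem{MTsf}
Murota, K., Tamura, A.:
Shapley--Folkman-type theorem for integrally convex sets.
arXiv:2305.15125 (2023, revised 2024)

\bibitem{MTnote}
Murota, K., Tamura, A.:
Note on Minkowski summation and unimodularity in discrete convex analysis.
arXiv:2312.01822 (2023, revised 2024)

\end{thebibliography}

\end{document}
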